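\documentclass[journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage[noadjust]{cite}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\OO}{\mathbb{O}}
\newcommand{\NN}{\mathbb{N}}

\begin{document}

\title{A Short Proof that Greedy NOMA Grouping in Received-Power Order is 2-Competitive}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits online device grouping in uplink non-orthogonal multiple access (NOMA), in a single frame where each device either stays silent or transmits once at its own fixed power. Mlika and Cherkaoui stated that their greedy algorithm is $2$-competitive, and argued by proving inductively that it is optimal in each slot. We give a pigeonhole proof, adapted from interval scheduling, that does not use optimality in a slot. It applies whenever the devices are scanned by increasing received power, so it covers the original algorithm with equal powers. It also lets the offline optimum choose its decoding orders freely. With unequal powers and the original scan by channel gain, the statement is false: the exact ratio is $1+\min\{M,\lceil\rho\rceil\}$, where $M$ bounds the group size and $\rho$ bounds the ratio between two powers. The factor $2$ is recovered for all powers by scanning and decoding according to received power or, if decoding must follow the gains, by a dynamic program. We also give a short proof that the offline problem is NP-hard for every fixed $M\geqslant2$, including the case $M=2$ that they left open.
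\end{abstract}

\begin{IEEEkeywords}
Internet of Things, NOMA, Competitive Algorithms, Interval Scheduling, NP-hardness.
\end{IEEEkeywords}

\section{Introduction}
In a cellular Internet of things (IoT) network, many devices with short packets compete for few resource blocks. Non-orthogonal multiple access (NOMA) lets several of them share a block. The base station (BS) then separates their signals by successive interference cancellation (SIC). Since channels vary and packets expire, the BS has to form each group without knowing the future channels.

Mlika and Cherkaoui~\cite{MC} formalized this task as the grouping and power allocation (GPA) problem, whose objective is the number of served devices (NSD). Their main guarantee~\cite[Theorem~3]{MC} concerns one frame in the binary power (BP) case, where a device uses either its full power or none. It states that a greedy algorithm called \textsc{bms} is $2$-competitive. We give a simpler proof of this guarantee and determine the hypothesis on the powers that it needs.

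\subsection{Related Work}
In~\cite{MC}, the proof has two stages. The first and longer one, Lemma~1, asserts that the greedy scan finds a largest feasible group in each slot. It proves feasibility by induction, compares the greedy and optimal groups rank by rank in a second induction, and excludes a longer optimal group by contradiction. The second stage passes from one slot to the whole frame. That stage is an instance of the general analysis of greedy iterative packing~\cite{FNW,CG}, which turns an $\alpha$-approximation for one bin into an $(\alpha+1)$-approximation for many. This is the only proof of the guarantee that we know. Its rank-by-rank comparison uses gains in place of received powers, and so it treats the case of equal powers. The use of such competitive algorithms inside a learning scheme is developed in~\cite{MC,MC2}.

In~\cite{Spieksma,BGNS}, the earliest-finishing-time rule is shown to be a $2$-approximation for interval selection and for throughput maximization on unrelated machines. The standard analysis notes that the interval of every missed optimal job contains a greedy completion time; see~\cite[Appendix~A.1]{CKK} for a recent use. Our proof borrows this idea. Our part is to observe that an SIC group is already a row of intervals, with interference as starting time and received power as length. The related view of a rate requirement as an interference margin appears in~\cite{Yuan}.

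On the complexity side, \cite[Theorem~1]{MC} states NP-hardness in the BP case for group sizes $M\geqslant3$, using bounded three-dimensional matching, and leaves $M=2$ open. In~\cite{SCC}, joint subcarrier and power allocation in NOMA is shown to be strongly NP-hard, but the objective there is a rate utility and the powers are variables.

\subsection{Contributions}
All results concern a single frame in the BP case.
\begin{itemize}
\item We prove that \textsc{bms} is strictly $2$-competitive whenever it scans by increasing received power (Theorem~\ref{th:main}). For equal powers, this gives~\cite[Theorem~3]{MC} for the unchanged algorithm. The proof is one pigeonhole count. It uses no lemma and no cited result, and it never shows that a greedy group is largest.
\item We show that the original statement cannot be proved for arbitrary powers, because it is false (Remark~\ref{rem:false}). The same count gives the exact ratio of the scan by gain in terms of the spread of the powers (Theorem~\ref{th:rho}).
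\item We recover the factor $2$ for arbitrary powers. By Theorem~\ref{th:main}, it suffices to scan and decode according to received power. If decoding must follow the gains, a dynamic program can replace the scan (Theorem~\ref{th:dp}).
\item We prove NP-hardness for every fixed $M\geqslant2$ by one short reduction (Theorem~\ref{th:np}).
\end{itemize}

\subsection{Organization}
Sections~\ref{sec:model} and~\ref{sec:form} define the model and the problem. Section~\ref{sec:np} treats the offline scenario. Section~\ref{sec:online}, which does not depend on Section~\ref{sec:np}, contains the main proof and the results on unequal powers. Section~\ref{sec:end} concludes.

\subsection{Notations}
We write $[n]=\{1,\ldots,n\}$, and $\{a..b\}$ for the integers from $a$ to $b$. A list of distinct devices and its underlying set share the same symbol. An empty sum is $0$.

\section{System Model}\label{sec:model}
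One BS serves $m$ devices during a frame of $n$ unit slots of bandwidth $W$. Device $i$ holds a packet of $L_i>0$ bits, which may be sent in the window $\{a_i..d_i-1\}$. It transmits at most once, with power $\bar e_i>0$. Its channel gain in slot $j$ is $g_{ij}\geqslant0$, and the noise power is $1$. Its \emph{received power} and its \emph{threshold} are
\[
w_{ij}=\bar e_i g_{ij},\qquad b_i=2^{L_i/W}-1>0.
\]
We say that $i$ \emph{tolerates} interference $I\geqslant0$ in slot $j$ if
\begin{equation}\label{eq:tol}
w_{ij}\geqslant b_i(1+I),
\end{equation}
that is, if the rate $W\log_2(1+w_{ij}/(1+I))$ is at least $L_i$. It then tolerates any smaller interference. Let $\NN_j$ be the set of devices whose window contains $j$ and for which $w_{ij}\geqslant b_i$.

A \emph{group} for slot $j$ is a list of at most $M$ distinct devices of $\NN_j$, each of which tolerates the total received power of those listed before it. The BS decodes the list from last to first by SIC. Deleting devices from a group leaves a group.

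In~\cite{MC}, groups are in \emph{gain order}, meaning that they are listed by increasing $g_{ij}$. We also use \emph{received-power order}, by increasing $w_{ij}$. Ties are broken by index.\footnote{The interference formula of~\cite{MC} counts only strictly smaller gains, and the proof of its Lemma~1 takes the gains to be distinct. For distinct gains, our gain-order model is identical to theirs. For equal gains, we let the signal decoded later interfere with the one decoded earlier, as their algorithm does.} The two orders coincide when all powers $\bar e_i$ are equal.

\section{Problem Formulation}\label{sec:form}
A \emph{schedule} consists of pairwise disjoint groups, one for each slot. With one frame and binary powers, GPA asks for a schedule of maximum NSD:
\begin{equation}\tag{P1}
\begin{aligned}
\text{maximize}\quad & |\OO_1|+\cdots+|\OO_n|\\
\text{subject to}\quad & \OO_j\text{ is a group for slot }j,\quad j\in[n],\\
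& \OO_j\cap\OO_{j'}=\emptyset,\quad j\ne j'.
\end{aligned}
\end{equation}
Under \emph{gain-order decoding}, which is the model of~\cite{MC}, all groups must be in gain order. Under \emph{free decoding}, any order is allowed, so the optimum is at least as large.

An offline algorithm sees the whole input. An online algorithm learns $\NN_j$ and the gains $g_{ij}$ only at slot $j$, and must then fix the group for that slot irrevocably.

\section{NP-hardness and the Offline Scenario}\label{sec:np}
For $M=1$, the offline problem is bipartite matching~\cite{MC}. Pairs are already enough to make it hard.

\begin{theorem}\label{th:np}
For every fixed $M\geqslant2$, GPA is NP-hard in the BP case, under either decoding rule. This holds even with equal powers, equal packet lengths, and all windows equal to $[n]$.
\end{theorem}

\begin{IEEEproof}
Numerical matching with target sums is the following NP-complete problem~\cite[SP17]{GJ}. Given positive integers $u_i,v_k,c_j$ for $i,k,j\in[n]$, decide whether there are permutations $\pi,\sigma$ of $[n]$ with $u_{\pi(j)}+v_{\sigma(j)}=c_j$ for all $j$. We may assume that $\sum_i u_i+\sum_k v_k=\sum_j c_j$. Call this total $S$, so $S\geqslant2$. Because the totals agree, it is equivalent to ask for $u_{\pi(j)}+v_{\sigma(j)}\leqslant c_j$ for all $j$.

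Take $n$ slots, $n$ \emph{weak} devices $i$, and $n$ \emph{strong} devices $n+k$, all with power $1$ and threshold $3$. With $\varepsilon=1/(3n)$, set
\begin{align*}
g_{ij}&=3S+u_i-1-i\varepsilon&&\in(2S,4S),\\
g_{n+k,j}&=3(3S+c_j-v_k+k\varepsilon)&&\in(6S,12S).
\end{align*}
The terms in $\varepsilon$ only keep the gains within a slot distinct. Every gain exceeds $3$, so any device can come first in a group.

By~\eqref{eq:tol}, a member of a group has more than three times the gain of any earlier member. Hence a group with more than one member is a pair $(i,n+k)$ of a weak and a strong device. This pair is a group for slot $j$ exactly when $g_{n+k,j}\geqslant3(1+g_{ij})$, that is, when
\[
u_i+v_k\leqslant c_j+(i+k)\varepsilon.
\]
As $(i+k)\varepsilon<1$, this means $u_i+v_k\leqslant c_j$. Serving all $2n$ devices requires such a pair in every slot. It is therefore possible exactly when $\pi$ and $\sigma$ exist.
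\end{IEEEproof}

\section{Competitive Algorithms}\label{sec:online}

\begin{definition}[Competitiveness~\cite{BE}]
Let $A$ and $O$ be the NSD of an online algorithm and of an optimal schedule. The algorithm is \emph{$c$-competitive} if $O-cA$ is bounded above over all inputs. It is \emph{strictly $c$-competitive} if $O\leqslant cA$ on every input.
\end{definition}

Algorithm~\ref{alg:bms} is \textsc{bms}~\cite[Algorithms~1 and~2]{MC}, with the scan order left as a parameter. In~\cite{MC}, the scan is in gain order. Its output is a schedule, because the admission test is exactly the condition that defines a group.

\begin{algorithm}[ht]
\caption{The \textsc{bms} algorithm}\label{alg:bms}
\begin{algorithmic}[1]
\For{each slot $j$}
  \State $X\gets0$ \Comment{interference counter}
  \For{each unserved $i\in\NN_j$, in scan order}
    \If{$i$ tolerates $X$}
      \State admit $i$ and set $X\gets X+w_{ij}$
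    \EndIf
  \EndFor
  \State $\DD_j\gets$ the admitted devices, in scan order
  \State if $|\DD_j|>M$, keep any $M$ of them
  \State serve $\DD_j$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{The Main Theorem}
The proof rests on one observation: a counter whose steps are at most $w$ cannot jump over an interval of length $w$.

\begin{theorem}\label{th:main}
If the received powers are nondecreasing along every scan, then \textsc{bms} is strictly $2$-competitive, even against an optimum with free decoding. In particular, this holds for the scan in gain order when the powers are equal, and for the scan in received-power order with arbitrary powers.
\end{theorem}

\begin{IEEEproof}
Let $\DD$ be the set of devices served by \textsc{bms}, and let $\OO_1,\ldots,\OO_n$ be any schedule. It suffices to show that
\begin{equation}\label{eq:key}
|\OO_j\setminus\DD|\leqslant|\DD_j|\quad\text{for each }j,
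\end{equation}
since then $\sum_j|\OO_j|\leqslant|\DD|+\sum_j|\DD_j|=2|\DD|$. This is clear if $|\DD_j|=M$. Otherwise every admitted device is served, so the counter takes exactly $|\DD_j|$ positive values in slot $j$.

For $i\in\OO_j$, let $I_i$ be the total received power listed before $i$ in $\OO_j$. The intervals $(I_i,I_i+w_{ij}]$ lie end to end, so they are disjoint. A device $i\in\OO_j\setminus\DD$ tolerates $I_i$ but is rejected in slot $j$, so the counter exceeds $I_i$ when its turn comes. Up to then, the counter has risen from $0$ in steps of at most $w_{ij}$. Its first value above $I_i$ therefore lies in $(I_i,I_i+w_{ij}]$. Thus each of $|\OO_j\setminus\DD|$ disjoint intervals contains one of $|\DD_j|$ values, which proves~\eqref{eq:key}.
\end{IEEEproof}

\begin{remark}[The greedy group need not be largest]
Take two devices with received powers $1,2$ and thresholds $1/3,2$, and let $M=2$. The scan admits only device $1$, although $(2,1)$ is a group under free decoding. So Theorem~\ref{th:main} holds in a setting where the per-slot optimality used in~\cite{MC} fails.
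\end{remark}

For completeness, we recall why the factor is best possible. The example is that of~\cite[Theorem~4]{MC}. We make its gains distinct and repeat it to rule out an additive constant.

\begin{theorem}[\cite{MC}]\label{th:lb}
For every $M\geqslant1$ and $c<2$, no deterministic online algorithm is $c$-competitive, under either decoding rule and even with equal powers.
\end{theorem}

\begin{IEEEproof}
Give two devices power $1$, threshold $1$, and a common window of two slots. In the first slot their gains are $1$ and $3/2$, so they cannot share it. Choose a device that the algorithm leaves unserved there. In the second slot, give it gain $0$ and give the other device gain $1$. The algorithm serves at most one device, while an optimal schedule serves both. Repeat with new devices on disjoint windows.
\end{IEEEproof}

\subsection{Unequal Powers with Gain-Order Decoding}
The model of~\cite{MC} allows unequal powers, and its learning algorithms call \textsc{bms} with them. The scan in gain order may then violate the hypothesis of Theorem~\ref{th:main}, and the conclusion can fail too.

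\begin{remark}[A counterexample]\label{rem:false}
Let $M=n=2$, and let all thresholds be $1$. Device $0$ has power $4$ and has gain $1$ in both slots. Devices $1$ and $2$ have power $1$ and can use only slot $1$, where their gains are $2$ and $3$. The scan in gain order admits device $0$ and rejects the other two. An optimal schedule serves $(1,2)$ in slot $1$ and device $0$ in slot $2$. The ratio is $3$, and it persists under repetition. Hence Lemma~1 and Theorem~3 of~\cite{MC} do not hold for arbitrary powers.
\end{remark}

\begin{theorem}\label{th:rho}
Fix $M\geqslant1$ and $\rho\geqslant1$, and put $q=\min\{M,\lceil\rho\rceil\}$. Consider gain-order decoding on inputs with $\max_i\bar e_i\leqslant\rho\min_i\bar e_i$. Then \textsc{bms} with the scan in gain order is strictly $(1+q)$-competitive, and it is not $c$-competitive for any $c<1+q$.
\end{theorem}

\begin{IEEEproof}
Use the notation of the proof of Theorem~\ref{th:main}. For the upper bound, it suffices to show $|\OO_j\setminus\DD|\leqslant q|\DD_j|$, and we may again assume $|\DD_j|<M$. Charge each $i\in\OO_j\setminus\DD$ to the device $x\in\DD_j$ whose admission first takes the counter above $I_i$. Since $x$ is scanned before $i$, we have $g_{xj}\leqslant g_{ij}$, and so $w_{ij}\geqslant w_{xj}/\rho$.

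Suppose that $r\geqslant1$ devices are charged to $x$, and let $X$ be the counter just before $x$ is admitted. Their values $I_i$ lie in $[X,X+w_{xj})$. These values are at least $w_{xj}/\rho$ apart, because the intervals $(I_i,I_i+w_{ij}]$ are disjoint. Hence $r-1<\rho$. Also $r\leqslant|\OO_j|\leqslant M$, so $r\leqslant q$, as required.

For the lower bound, use $q-1<\rho$ to choose $1<\gamma_1<\cdots<\gamma_q$ with $\gamma_1+\cdots+\gamma_{q-1}<\rho$. Take two slots. Device $0$ has power $\rho$, threshold $1$, and gain $1$ in both. Device $i\in[q]$ can use only slot $1$, and has power $1$, gain $\gamma_i$, and threshold
\[
b_i=\frac{\gamma_i}{1+\gamma_1+\cdots+\gamma_{i-1}}.
\]
The largest interference it tolerates is $\gamma_1+\cdots+\gamma_{i-1}<\rho$. Thus \textsc{bms} serves only device $0$. An optimal schedule serves $(1,\ldots,q)$ in slot $1$ and device $0$ in slot $2$. Repeat with new devices on disjoint windows.
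\end{IEEEproof}

The ratio in Theorem~\ref{th:rho} equals $2$ exactly when $M=1$ or $\rho=1$. If the powers differ and the BS must decode in gain order, the scan can be replaced by a standard recursion from deadline scheduling (cf.~\cite{Sahni}). Here we do use per-slot optimality, as in~\cite{MC,CG}.

\begin{theorem}\label{th:dp}
Under gain-order decoding with arbitrary powers, there is a deterministic, strictly $2$-competitive algorithm that uses $O(m\log m+mM)$ operations per slot.
\end{theorem}

\begin{IEEEproof}
In slot $j$, set $F_0=0$ and $F_1=\cdots=F_M=\infty$. Scan the unserved devices $i\in\NN_j$ in gain order. For $k=M,\ldots,1$, if $F_{k-1}$ is finite and $i$ tolerates it, set
\[
F_k\gets\min\{F_k,\;F_{k-1}+w_{ij}\}.
\]
After each device is processed, $F_k$ is the least total received power of a gain-ordered group of $k$ scanned devices. Indeed, such a group either omits the latest device $i$ or ends with it. In the second case, its first $k-1$ members may be replaced by a group of earlier devices with total $F_{k-1}$.

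Using back pointers, serve a group $\DD_j$ of the largest size $k$ for which $F_k$ is finite. For any gain-ordered schedule, $\OO_j\setminus\DD$ is a gain-ordered group of devices that are unserved at slot $j$. Hence~\eqref{eq:key} holds, and summing over $j$ gives the bound.
\end{IEEEproof}

\subsection{Running Time Complexity}
In either order, \textsc{bms} performs one sort and one scan per slot, so sorting by received power adds nothing to its asymptotic cost. Table~\ref{tab:sum} collects the online results. All its ratios are exact, by Theorems~\ref{th:lb} and~\ref{th:rho}.

\begin{table}[ht]
\centering
\setlength{\tabcolsep}{3pt}
\caption{Online algorithms for one frame in the BP case}\label{tab:sum}
\begin{tabular}{|l|l|c|c|}\hline
Algorithm & Order & Ratio & Time per slot\\\hline
\textsc{bms} & Received power & $2$ & $O(m\log m)$\\\hline
\textsc{bms} & Gain & $1+\min\{M,\lceil\rho\rceil\}$ & $O(m\log m)$\\\hline
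Theorem~\ref{th:dp} & Gain & $2$ & $O(m\log m+mM)$\\\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:end}
We viewed an SIC group as a row of disjoint intervals. For one frame with binary powers, this reduces the $2$-competitiveness of \textsc{bms} to a pigeonhole count whenever the scan follows received power, as the original scan does for equal powers. The same count measures exactly what the scan by gain loses when the powers differ. That loss can be avoided by changing the decoding order or by using a dynamic program. Offline, the problem is NP-hard as soon as two devices may share a slot.

\end{document}
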